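# On the Global Optimality and Sample Complexity of Heavy-tailed Policy Search in Continuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time global guarantees for policy gradient usually assume that the state space is already covered, or force exploration through a bonus or a regularizer. We show that a heavy-tailed parameterization can replace these devices. We analyze plain REINFORCE, with one trajectory per update, in Markov decision problems with horizon $H$ and arbitrary initial distribution and dynamics. Policies are mixtures whose weights follow a power law with tail index $\alpha$. In every Lipschitz problem with state dimension $q$ and action dimension $d$, the choice $\alpha=1/H$ makes all iterates $\varepsilon$-optimal after $\varepsilon^{-O(q+dH)}$ episodes. No parameterization avoids the order $dH$ in this exponent. If the features are refined during training, the values of the iterates converge almost surely to the exact global optimum, under continuity alone. We also determine the role of the tail. With $N$ state features, the worst-case time spent at spurious behavior is $N^{(1+\alpha/2)^{H-1}}$, up to logarithms. Already for $H=2$, it is at least exponential in $N$ for exponential tails and at least doubly exponential for Gaussian tails.

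## 1 Introduction

In reinforcement learning (RL), an agent improves its behavior using the rewards that this behavior produces. Policy gradient (PG) methods do so by stochastic ascent on the parameters of a randomized policy (Williams, 1992). The policy being improved also collects the data. If it stops visiting a region before learning what to do there, that region keeps looking unattractive, and the search stalls.

In finite problems, this difficulty is usually removed by assuming *persistent exploration*: every state has positive initial probability. The assumption has no direct analogue in continuous space. Bedi, Parayil, Zhang, Wang and Koppel (2021) proposed heavy-tailed policies as a substitute. They proved rates of convergence to stationarity, and studied escape from local maxima under the hypothesis that the gradient noise is $\alpha$-stable. Neither result bounds the distance to the optimal value. The question behind their work therefore remains:

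*Does a heavy-tailed parameterization, with no other source of exploration, lead policy search to a global optimum, and how does the time required depend on the tail?*

We answer both parts for finite-horizon problems. The policy class must be able to move probability between distant actions, since a location family of fixed scale can have spurious maxima whatever its tails. We therefore use mixtures and place the heavy tail in the mixture weights. Our main results are:

- **Global optimality.** With a constant step size, REINFORCE spends only polynomially many episodes, over its whole infinite run, above an error level set by the features and the step size (Theorem 1). For Lipschitz problems with unbounded actions, the last iterate is $\varepsilon$-optimal after $\varepsilon^{-O(q+dH)}$ episodes (Corollary 1).
- **Exact convergence.** With features refined on a fixed schedule, the values converge almost surely to the optimum in every problem on cubes whose optimal $Q$-function is continuous (Theorem 2).
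- **The exact effect of the tail.** The exponent $(1+\alpha/2)^{H-1}$ of Theorem 1 is attained, and light tails admit no polynomial bound (Theorem 3).
- **A limit for all parameterizations.** Every parameterization needs order $\varepsilon^{-dH}$ episodes on some Lipschitz problem (Theorem 4).

Throughout, "polynomial" refers to a fixed horizon. To our knowledge, Theorem 1 is the first polynomial guarantee for unregularized REINFORCE without an exploration assumption, even in the tabular case.

## 2 Additional Context and Related Work

For finite problems, Agarwal et al. (2021) proved global convergence of exact softmax PG from a full-support initial distribution. Li et al. (2023) showed that this can take exponential time. Polynomial bounds for sampled gradients use a regularizer together with full support (Zhang et al., 2021; Labbi et al., 2026). The closest result without these devices is due to Robertson et al. (2025). They prove that tabular softmax REINFORCE converges asymptotically in finite-horizon problems. Theorem 3 shows that, for small step sizes, their result has no polynomial-time counterpart.

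Power-law parameterizations have appeared before. Our weights are a smoothed form of the escort transform, which Mei et al. (2020) analyzed with exact gradients. The Tsallis parameterization of Labbi et al. (2026) also has polynomial tails. Both works assume an exploratory initial distribution.

In continuous spaces, global results typically use entropy regularization (Kerimkulov et al., 2023; Chen et al., 2026) or uniform Fisher non-degeneracy, whose limitations are shown by Naskar et al. (2026). Ju and Lan (2025) obtain automatic exploration for mirror descent when an optimal policy itself explores. Methods with exploration bonuses, such as that of Agarwal et al. (2020), depend far better on the horizon than plain PG can. Our subject is what the parameterization achieves without them.

Several of our tools have precedents. Counting visits to states that are not yet learned goes back to Kearns and Singh (2002) and Kakade (2003). One of our potentials generalizes the conserved sum of softmax logits. The other reflects the correspondence between reparameterization and mirror descent (Amid and Warmuth, 2020); see also Lattimore (2026) for a Lyapunov analysis in bandits. The hard instance of Theorem 3 adapts the chain that Coquelin and Munos (2007) used against tree search, where polynomial exploration terms are also known to help (Shah et al., 2019).

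*Notations:* $x_+=\max(x,0)$, $\|\cdot\|$ is the maximum norm, and $\operatorname{avg}_i$ is the average over $i=1,\dots,K$.

## 3 Markov Decision Problems

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces. An episode starts from an arbitrary initial distribution, possibly a single state. At each step $h=1,\dots,H$, the agent selects $a_h$, and a Markov kernel produces the reward $r_h$ and the next state.

Write $G_h=r_h+\dots+r_H$. Let $V_h^*$ and $Q_h^*$ be the optimal value functions, which we take to be measurable solutions of Bellman's equations. The objective is $J(\theta)=\mathbb E_\theta[G_1]$. The benchmark $J^*=\mathbb E[V_1^*(s_1)]$ is the optimum over *all* policies.

Fix state features $\psi_1,\dots,\psi_N\ge0$ with $\sum_c\psi_c(s)=1$, such as tiles or B-splines (Singh et al., 1995). Fix also base policies $\kappa_1,\dots,\kappa_K$, called *arms*. Given a positive weight function $g$, define

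$$
\pi_{\theta,h}(da\mid s)=\sum_{c=1}^N\psi_c(s)\sum_{j=1}^K p_{h,c,j}\,\kappa_j(da\mid s),\qquad p_{h,c,j}=\frac{g(\theta_{h,c,j})}{Z_{h,c}},\quad Z_{h,c}=\sum_{i}g(\theta_{h,c,i}).\tag{1}
$$

To act, the agent draws a feature $c_h$, then an arm $j_h$, then an action. We call $(h,c)$ a *block*, and say that it is *visited* when $c_h=c$.

In the following examples, $1/g$ is a tail probability on $[0,\infty)$. It governs how quickly the other arms are abandoned as one parameter grows.

**Example 1 (Gaussian tail).** $g(\theta)=e^{\theta^2/2}$, the reciprocal radial tail of a planar Gaussian.

**Example 2 (Exponential tail).** $g(\theta)=e^\theta$, which gives the softmax policy.

**Example 3 (Heavy tail).** $g(\theta)=(1+\theta^2)^{\alpha/2}$ with tail index $\alpha\in(0,2]$. This is the reciprocal radial tail of a planar Student law, which is Cauchy for $\alpha=1$.

None of these imposes a minimum probability on any arm. Example 3 shares with Cauchy location policies the property that likelihood ratios are polynomial in the parameter.

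## 4 Policy Gradient Methods

**Assumption 1.** Rewards are nonnegative, and $G_h\le1$ from every state and step under every policy.

Let $Q_h^*(s,j)=\int Q_h^*(s,a)\kappa_j(da\mid s)$, and define the gap $\Delta_h(s,j)=V_h^*(s)-Q_h^*(s,j)\in[0,1]$.

**Assumption 2.** There are numbers $\Delta_{h,c,j}\ge0$ with $\min_j\Delta_{h,c,j}=0$ such that $|\Delta_h(s,j)-\Delta_{h,c,j}|\le\delta$ whenever $\psi_c(s)>0$.

Assumption 2 only defines the approximation error $\delta$. It places no condition on which states are reached, or on the values of non-optimal policies.

The algorithm is REINFORCE. With $\ell=g'/g$, the increment below has conditional mean $\eta\nabla J(\theta^t)$.

> **Algorithm 1.** Choose $\theta^0$ with positive coordinates and a step size $\eta$. For $t=0,1,\dots$:
>
> 1. Run one episode with parameter $\theta^t$.
> 2. For every step $h$ and arm $i$, with $c=c_h$, set
> $$\theta^{t+1}_{h,c,i}=\theta^t_{h,c,i}+\eta\,G_h\,\ell(\theta^t_{h,c,i})\big(\mathbf 1\{j_h=i\}-p_{h,c,i}\big).\tag{2}$$
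> 3. Leave all other coordinates unchanged.

Until Section 5.3, $g$ is the heavy-tailed weight of Example 3. We write

$$
\beta=\alpha/2,\qquad \lambda=\alpha\eta,\qquad B=\max_{h,c,i}\big(1+(\theta^0_{h,c,i})^2+|\log\theta^0_{h,c,i}|\big).
$$

**Lemma 1 (Nearly persistent exploration).** *If $\lambda\le1/2$, every coordinate of $\theta^t$ is positive and satisfies $1+\theta^2\le B+2t$. Consequently, for every parameter $\theta'$ and every set $\mathcal T$ of trajectories,*

$$
\mathbb P_{\theta^t}(\mathcal T)\ge K^{-H}(B+2t)^{-\beta H}\,\mathbb P_{\theta'}(\mathcal T).
$$

See Appendix A for the proof. Lemma 1 says that data keep arriving from everywhere the policy class can reach. It remains to show that the noisy update (2) makes use of such rare data.

## 5 Convergence Analysis

### 5.1 Convergence to Global Optimality

We do not use gradient domination. Instead, we count the mistakes of each block, working backward from step $H$. Fix a tolerance $\zeta\in(0,1]$ and set

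$$
\varepsilon_{H+1}=0,\qquad \varepsilon_h=2\varepsilon_{h+1}+3\delta+2\zeta .
$$

Then $\varepsilon_1\le\varepsilon_0:=2^H(3\delta+2\zeta)$.

**Definition 1 (Settled block).** Arm $j$ is *bad* in block $(h,c)$ if $\Delta_{h,c,j}>\varepsilon_{h+1}+2\delta+\zeta$, and *best* if $\Delta_{h,c,j}=0$. A block is *settled* if its bad arms have total probability at most $\zeta$. In an episode, $I_h$ is the indicator that an unsettled block is visited at one of the steps $h,\dots,H$. We put $I_{H+1}=0$.

Returns are nearly optimal once each episode that meets an unsettled block is credited one unit.

**Lemma 2.** *For every $\theta$, $h$ and $s$, we have $\mathbb E_\theta[G_h+I_h\mid s_h=s]\ge V_h^*(s)-\varepsilon_h$.*

Next, fix a block $(h,c)$ and drop these indices. Define the potentials

$$
u(\theta)=\log\theta+\frac{\theta^2}{2},\qquad \varphi(\theta)=\int_1^\theta\frac{u'(z)}{g(z)}\,dz=\int_1^\theta\frac{(1+z^2)^{1-\beta}}{z}\,dz .
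$$

The block's *clock* at episode $t$ is $y=\lambda\sum 1/Z$, summed over its earlier visits. Let $m$ be the number of its visits, over the whole run, in which $I_{h+1}=1$. Let $w_t$ be the probability of visiting it under $\theta^t$. For $\rho\in(0,1)$, put

$$
L=\log\frac{3HNK^2}{\rho},\qquad W=\Big(\frac{128K}{\beta\zeta}\Big)^{3/\beta}.
$$

**Lemma 3.** *Let $\lambda\le\zeta^2/128$, and let $[\,\cdot\,]_0^t$ denote the change from $\theta^0$ to $\theta^t$. With probability at least $1-\rho$, the following hold for all blocks, all $t$, all arms $i$, all bad arms $b$ and all best arms $\star$:*

$$
[\log\theta_i]_0^t\ge-2y,\tag{3}
$$

$$
\big|[\operatorname{avg}_i u(\theta_i)]_0^t\big|\le \zeta^2y/64+L/2,\tag{4}
$$

$$
[\varphi(\theta_b)-\varphi(\theta_\star)]_0^t\le-\tfrac{7}{16}\zeta y+L+\lambda m,\tag{5}
$$

$$
\textstyle\sum_{t'=0}^t w_{t'}\le 2\,\#\{\text{visits in episodes }0,\dots,t\}+2L.\tag{6}
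$$

The essential point is in (5). A misleading return costs at most $\lambda$, however unlikely the best arm has become.

**Lemma 4.** *If a block satisfies (3)–(5) at episode $t$, then $Z\le K(B+L+5y)^\beta$. If, in addition,*

$$
y\ge Y:=W(B+L)+8\lambda m/\zeta,
$$

*then the block is settled.*

Lemmas 2–4 are proved in Appendix B. Together they say that a block absorbs $m$ misleading returns within order $m^{1+\beta}$ visits. Iterating over the steps gives the main result.

**Theorem 1 (Global Optimality).** *Suppose Assumptions 1–2 hold, $\alpha\in(0,2]$ and $0<\alpha\eta\le\zeta^2/128$. Let*

$$
M=\frac1{\alpha\eta}\Big(N\,W^4(B+L)^2\Big)^{(1+\alpha/2)^{H-1}}.
$$

*With probability at least $1-\rho$, the iterates of Algorithm 1 satisfy*

$$
\sum_{t=0}^\infty\big(J^*-J(\theta^t)-\varepsilon_0\big)_+\le M,\tag{7}
$$

*and, simultaneously for all $t$,*

$$
J^*-J(\theta^t)\le\varepsilon_0+\frac{MK^H(B+2t)^{\alpha H/2}}{t+1}.\tag{8}
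$$

The proof is in Appendix C. By (7), at most $M/\varepsilon$ iterates ever have a gap above $\varepsilon_0+\varepsilon$. This covers the time to leave every spurious region, together with all later returns to such regions, from any positive initialization. The bound (8) controls the last iterate when $\alpha H<2$.

**Corollary 1 (Lipschitz control).** *Let $\mathcal S=[0,1]^q$ and $\mathcal A=\mathbb R^d$, and let Assumption 1 hold. Suppose that each $Q_h^*$ is $L_Q$-Lipschitz in each argument, and that each $Q_h^*(s,\cdot)$ has a maximizer in $[-D,D]^d$, where $L_Q,D\ge1$.*

*For every $\varepsilon\in(0,1)$, there are features, arms and a step size, depending only on $(\varepsilon,H,q,d,L_Q,D)$, with the following property. With $\alpha=1/H$ and $\theta^0\equiv1$, with probability at least $1-\rho$,*

$$
J(\theta^t)\ge J^*-\varepsilon\qquad\text{for all }t\ge C\,\varepsilon^{-c(q+dH)}\log^7(e/\rho).
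$$

*Here $c$ is an absolute constant, and $C$ depends only on $(H,q,d,L_Q,D)$.*

A $\gamma$-discounted problem with normalized returns can be truncated at $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$. Suppose the truncated problem satisfies these hypotheses with $L_Q$ and $D$ polynomial in $1/\varepsilon$. The explicit bound in Appendix C then gives $\exp(O(\log^2(1/\varepsilon)))$ episodes for fixed $\gamma$, $q$, $d$ and $\rho$.

### 5.2 Almost Sure Convergence to the Exact Optimum

The error $\varepsilon_0$ can be removed in a single run that uses no problem constants. Let $\mathcal S=[0,1]^q$ and $\mathcal A=[0,1]^d$. Run Algorithm 1 from $\theta^0\equiv1$, with $\alpha=1/H$, in stages $k=1,2,\dots$:

- Stage $k$ lasts $2^{k^2}$ episodes and uses $\lambda=2^{-k}$.
- Its features are the indicators of the dyadic state cubes of side $2^{-k}$. Its arms are the uniform distributions on the dyadic action cubes of that side.
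- Each new coordinate starts at the current value of its parent, so refinement does not change the policy.

**Theorem 2 (Exact Convergence).** *If Assumption 1 holds and every $Q_h^*$ is continuous, then $J(\theta^t)\to J^*$ almost surely.*

See Appendix D for the proof. After a change of variables, the theorem also covers unbounded spaces, provided that $Q_h^*$ extends continuously to $[-\infty,\infty]^{q+d}$.

### 5.3 Metastability and the Tail Index

We now bound from below the time spent at spurious behavior, for a general weight. Let $g:\mathbb R\to(0,\infty)$ be twice continuously differentiable, with $\ell'$ bounded and $\ell>0$ on $[1,\infty)$. Examples 1–3 all qualify. Let $\vartheta$ solve $\vartheta'=\ell(\vartheta)$ with $\vartheta(0)=1$, and define

$$
\Gamma(v)=\int_0^v g(\vartheta(z))\,dz.
$$

**Theorem 3 (Exit Time Dependence on the Tail).** *For every $H\ge2$, there is a problem satisfying Assumption 1 with the following property. There are $c,\eta_0,N_0>0$, depending only on $g$ and $H$, such that for each $N\ge N_0$ the problem has $N$ features and two arms with $\delta=0$. For every $\eta\le\eta_0$, with probability at least $1/2$, Algorithm 1 started at $\theta^0\equiv1$ satisfies*

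$$
J(\theta^t)\le J^*-\tfrac14\qquad\text{for all }t<\eta^{-1}F^{\circ(H-1)}(cN).
$$

*Here $F(x)=c\,\Gamma(cx)$, and $F^{\circ(H-1)}$ is its $(H-1)$-fold iterate.*

*For Example 3, $\Gamma(v)\asymp v^{1+\alpha/2}$ as $v\to\infty$. If $\theta\ell(\theta)\to\infty$, then $\Gamma$ grows faster than every power.*

The proof is in Appendix E. To compare with the upper bound, take $\delta=0$ and $\zeta=2^{-H-4}$ in (7), so that $\varepsilon_0=1/8$. The two bounds then agree in both $\eta$ and $N$, up to logarithms of $N$.

| Tail | Worst-case number of $\frac14$-suboptimal iterates, times $\eta$ |
|---|---|
| Gaussian, $H=2$ | at least $\exp(e^{cN})$ |
| Exponential (softmax), $H=2$ | at least $e^{cN}$ |
| Index $\alpha\in(0,2]$ | $\tilde\Theta\big(N^{(1+\alpha/2)^{H-1}}\big)$ |
| Index $\alpha=1/H$ | $\tilde O\big(N^{\sqrt e}\big)$ |

*Table 1: Dependence on the number $N$ of features, for fixed $H$ and $K$, $\delta=0$, and small $\eta$.*

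Thus a Cauchy tail gives a polynomial whose degree is exponential in the horizon, while $\alpha=1/H$ keeps the degree below $1.65$. The index cannot be lowered for free. In a two-armed bandit with rewards $0$ and $1$, Lemma 1 forces a gap of at least $\frac12(B+2t)^{-\alpha/2}$, so order $\varepsilon^{-2/\alpha}$ episodes are needed.

Finally, the horizon in the exponent of Corollary 1 cannot be avoided by any choice of policy class. The next result is a continuous version of the standard combination-lock argument (Kakade, 2003). It is proved in Appendix F.

**Theorem 4 (All Parameterizations).** *Consider any parameterization and initial parameter, and any update that leaves the parameter fixed until a nonzero reward is observed, as REINFORCE does. For $\varepsilon\le1/12$, there is a problem as in Corollary 1, with $q=L_Q=D=1$, on which the following holds with probability at least $1/2$: no iterate with $t\le\frac12\lfloor1/(4\varepsilon)\rfloor^{dH}$ is $\varepsilon$-optimal.*

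## 6 Conclusion

A heavy-tailed parameterization supplies enough exploration for plain policy gradient to reach a global optimum in continuous spaces. The tail index fixes the polynomial degree of the time required, and light tails lose polynomial time altogether.

The results have limits. Each block has its own parameters, so general linear and neural parameterizations are not covered. Discounted problems are treated only by truncation, with time-dependent policies. Theorem 3 concerns small step sizes. We also do not know whether the factor $2^H$ in $\varepsilon_0$ is necessary.

# Appendix

## A Technical Details of Policy Search

At a visit to a block of step $h$, write $G=G_h$, $g_i=g(\theta_i)$ and $\xi_i=\mathbf 1\{j_h=i\}-p_i$. For Example 3, the update (2) reads

$$
\theta_i^+=\theta_i(1+x_i),\qquad x_i=\frac{\lambda G\xi_i}{1+\theta_i^2}.\tag{9}
$$

We repeatedly use $1\le g_i\le1+\theta_i^2$ and $|x_i|\le\lambda\le1/2$.

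### A.1 Proof of Lemma 1

Positivity follows from (9). Each update raises $\theta_i^2$ by $\theta_i^2(2x_i+x_i^2)\le2\lambda+\lambda^2\le2$. Hence every arm has probability at least $K^{-1}(B+2t)^{-\beta}$ under $\theta^t$, while under $\theta'$ it has probability at most $1$. The parameter enters the law of a trajectory only through $H$ such probabilities. ∎

### A.2 One-step estimates

We claim that

$$
\big|u(\theta_i^+)-u(\theta_i)-\lambda G\xi_i\big|\le\frac{\lambda^2\xi_i^2}{g_i},\qquad \Big|\varphi(\theta_i^+)-\varphi(\theta_i)-\frac{\lambda G\xi_i}{g_i}\Big|\le\frac{\lambda^2\xi_i^2}{g_i}.\tag{10}
$$

Drop the index $i$. The first error equals $\log(1+x)-x+\theta^2x^2/2$. Its absolute value is at most $(1+\theta^2)x^2\le\lambda^2\xi^2/g$.

For the second, put $f(z)=\varphi(\theta(1+z))$. Then $f'(0)=(1+\theta^2)/g$, and

$$
\frac{f'(z)}{f'(0)}=\frac1{1+z}\Big(\frac{1+\theta^2(1+z)^2}{1+\theta^2}\Big)^{1-\beta}.
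$$

This ratio lies between $(1+z)^{-1}$ and $1+z$, so it is within $2|z|$ of $1$ for $|z|\le1/2$. Integrating gives $|f(x)-f(0)-f'(0)x|\le f'(0)x^2\le\lambda^2\xi^2/g$. Since $f'(0)x=\lambda G\xi/g$, this proves (10).

### A.3 Concentration

We use Ville's inequality: if $X_t$ is adapted and $\mathbb E[e^{X_t}\mid\text{past}]\le1$, then with probability at least $1-e^{-L}$ all partial sums of the $X_t$ are at most $L$.

We verify its hypothesis in two ways. First, $e^z\le1+z+z^2$ for $z\le1$. Second, a random variable $V\in[0,1]$ satisfies

$$
\mathbb Ee^{V}\le e^{2\mathbb EV},\qquad \mathbb Ee^{-V}\le e^{-\mathbb EV/2}.\tag{11}
$$

## B Proofs of Lemmas 2–4

### B.1 Proof of Lemma 2

We use backward induction, the case $H+1$ being trivial. The claim at step $h+1$ and Bellman's equation give

$$
\mathbb E_\theta[G_h+I_{h+1}\mid s_h=s,\,c_h=c,\,j_h=j]\ge Q_h^*(s,j)-\varepsilon_{h+1}.\tag{12}
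$$

Condition on $c_h=c$. If the block is unsettled, then $G_h+I_h\ge1\ge V_h^*(s)$.

If it is settled, then $I_h=I_{h+1}$. Its bad arms have total probability at most $\zeta$, and its other arms have $\Delta_h(s,j)\le\varepsilon_{h+1}+3\delta+\zeta$. Hence

$$
\sum_jp_j\Delta_h(s,j)\le\varepsilon_{h+1}+3\delta+2\zeta .
$$

Averaging (12) over $j$ gives the lower bound $V_h^*(s)-\varepsilon_h$. ∎

### B.2 Proof of Lemma 3

Fix a block. All sums run over its visits before episode $t$, and $\tau=y/\lambda=\sum1/Z$. Expectations at a visit are conditional on the past, including $s_h$ and $c_h$. Episodes without a visit contribute zero.

*Proof of (3).* We have $x_i\ge-\lambda p_i/(1+\theta_i^2)\ge-\lambda/Z$. Hence $\log(1+x_i)\ge-2\lambda/Z$, and we sum over visits.

*Proof of (4).* The variable $\xi_i^2/g_i\in[0,1]$ has mean $p_i(1-p_i)/g_i\le1/Z$. By (11) and Ville's inequality, except with probability $e^{-L}$,

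$$
\sum\xi_i^2/g_i\le2\tau+L\quad\text{at all times}.\tag{13}
$$

Since $\sum_i\xi_i=0$ at each visit, (10) bounds the left side of (4) by $\lambda^2(2\tau+L)=2\lambda y+\lambda^2L$. This gives (4).

*Proof of (5).* Define

$$
X=\frac{G\,\mathbf 1\{j_h=b\}}{g_b}-\frac{(G+I_{h+1})\,\mathbf 1\{j_h=\star\}}{g_\star}.
$$

The mean return after arm $b$ is at most $Q_h^*(s_h,b)$. By (12), Assumption 2 and the definition of a bad arm,

$$
\mathbb EX\le\frac{\Delta_h(s_h,\star)-\Delta_h(s_h,b)+\varepsilon_{h+1}}Z\le-\frac\zeta Z.
$$

Also $X\le1$ and $\mathbb EX^2\le5/Z$. For $\mu=\zeta/10$, it follows that $\mathbb Ee^{\mu X}\le e^{-\mu\zeta/(2Z)}$. So, except with probability $e^{-L}$,

$$
\sum X\le-\zeta\tau/2+10L/\zeta\quad\text{at all times}.
$$

Now $\xi_i/g_i=\mathbf 1\{j_h=i\}/g_i-1/Z$, and the last term is the same for all arms. Since $g_\star\ge1$,

$$
\sum G\Big(\frac{\xi_b}{g_b}-\frac{\xi_\star}{g_\star}\Big)\le\sum X+m.
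$$

By (10) and (13), the left side of (5) is at most

$$
-\zeta y/2+4\lambda y+(10\lambda/\zeta+2\lambda^2)L+\lambda m.
$$

This gives (5), because $\lambda\le\zeta^2/128$.

*Proof of (6).* Apply Ville's inequality and the second bound in (11) to the indicator of a visit, conditionally on the previous episodes.

We have used at most $K+K^2+1\le3K^2$ events per block, each failing with probability at most $e^{-L}$. A union bound over the $HN$ blocks finishes the proof. ∎

### B.3 Proof of Lemma 4

Put $\bar B=B+L\ge1$. Initially, $1+\theta_i^2$, $|u(\theta_i)|$ and $|\varphi(\theta_i)|$ are all at most $B$. Since $\theta^2=2u(\theta)-2\log\theta$, (3) and (4) give

$$
\operatorname{avg}_i(1+\theta_i^2)\le\bar B+5y.\tag{14}
$$

The bound on $Z$ follows from Jensen's inequality.

Now let $y\ge Y$. We may assume that there is a bad arm.

*Step 1: bad arms have small weight.* By (14), $1+\theta_\star^2\le6Ky$. For $\theta\ge1$,

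$$
\varphi(\theta)\le(1+\theta^2)^{1-\beta}\log\theta\le\beta^{-1}(1+\theta^2)^{1-\beta/2},
$$

and $\varphi(\theta)<0$ for $\theta<1$. Since $y^{\beta/2}\ge W^{\beta/2}\ge128K/(\beta\zeta)$, we obtain

$$
\varphi(\theta_\star)\le6K\beta^{-1}y^{1-\beta/2}\le\zeta y/16.
$$

Also $\zeta y/8\ge2\bar B+\lambda m$. So (5) gives, for every bad arm,

$$
\varphi(\theta_b)\le-\tfrac38\zeta y+2\bar B+\lambda m\le-\zeta y/4.
$$

In particular, $\theta_b<1$ and $g_b\le2$. Since $u'\ge\varphi'$, we also have $u(\theta_b)\le\frac12+\varphi(\theta_b)\le\frac12-\zeta y/4$.

*Step 2: bad arms have small probability.* If at most $\zeta K/2$ arms are bad, their probability is at most $\zeta$, because $Z\ge K$.

Otherwise, (4), Step 1 and the inequality $u(\theta)\le\theta^2$ give

$$
-\bar B-\frac{\zeta^2y}{64}\le\operatorname{avg}_iu(\theta_i)\le\frac12-\frac{\zeta^2y}8+\max_i\theta_i^2.
$$

As $\zeta^2y\ge32\bar B$, this yields $\max_i\theta_i^2\ge\zeta^2y/16$. Therefore

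$$
Z\ge(\zeta^2y/16)^\beta\ge\zeta^2W^\beta/16\ge2K/\zeta .
$$

The bad arms then have probability at most $2K/Z\le\zeta$. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Proof of Theorem 1

Work on the event of Lemma 3.

*One block.* Suppose a block is unsettled at episode $t$. By Lemma 4, its clock is below $Y$. Each earlier visit therefore had $Z\le6KY^\beta$, and advanced the clock by at least $\lambda/(6KY^\beta)$. So the block has at most

$$
n:=7KY^{1+\beta}/\lambda
$$

visits in episodes $0,\dots,t$. In particular, it is visited at most $n$ times while unsettled. Since $n\ge L$, (6) also gives

$$
\sum_{t'=0}^tw_{t'}\le4n\qquad\text{whenever the block is unsettled at episode }t.\tag{15}
$$

*Recursion over steps.* Let $z_h=\lambda\sum_{h'\ge h}\sum_cn_{h',c}$. At step $H$ we have $m=0$, so

$$
z_H=7KN(W\bar B)^{1+\beta}.
$$

An episode with $I_{h+1}=1$ visits an unsettled block after step $h$, and it visits exactly one block at step $h$. Hence $\lambda\sum_cm_{h,c}\le z_{h+1}$. By induction, all these quantities are finite. Using $\sum_cY_{h,c}^{1+\beta}\le(\sum_cY_{h,c})^{1+\beta}$ and $z_{h+1}\ge z_H\ge NW\bar B\ge1$,

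$$
z_h\le z_{h+1}+7K\Big(NW\bar B+\frac{8z_{h+1}}\zeta\Big)^{1+\beta}\le\Big(1+\frac{567K}{\zeta^2}\Big)z_{h+1}^{1+\beta}\le W^\beta z_{h+1}^{1+\beta}.
$$

Thus $Wz_h\le(Wz_{h+1})^{1+\beta}$. Moreover, $Wz_H\le NW^4\bar B^2$. Since $W\ge4$, we conclude that

$$
4\sum_{h,c}n_{h,c}=4z_1/\lambda\le M.\tag{16}
$$

*Conclusion.* Lemma 2 with $h=1$ and a union bound give

$$
J^*-J(\theta^t)\le\varepsilon_0+\sum_{(h,c)\text{ unsettled at }t}w_t(h,c).\tag{17}
$$

Summing the last term over $t$, and applying (15) and (16), proves (7).

By Lemma 1, $w_{t'}\ge K^{-H}(B+2t)^{-\beta H}w_t$ for all $t'\le t$. For an unsettled block, (15) then gives

$$
w_t\le\frac{4nK^H(B+2t)^{\beta H}}{t+1}.
$$

Substituting into (17) proves (8). ∎

### C.2 Proof of Corollary 1

Set $\zeta=2^{-H}\varepsilon/10$ and $\lambda=\zeta^2/128$. As features, take the indicators of $N=\lceil2L_Q/\zeta\rceil^q$ equal cubes, with centers $s_c$.

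Split $\mathbb R$ into $k=\lceil32L_QD^2/\zeta\rceil$ intervals of equal standard Cauchy mass. As arms, take the product Cauchy law conditioned on each of the $K=k^d$ resulting boxes.

Each interval has length $\pi/k$ in the coordinate $\arctan a$, whose derivative is at least $1/(5D^2)$ on $[-D-1,D+1]$. So an interval meeting $[-D,D]$ lies in $[-D-1,D+1]$ and has length at most $16D^2/k$. The box containing a maximizer of $Q_h^*(s_c,\cdot)$ therefore has gap at most $\zeta/2$.

Since $\Delta_h(\cdot,j)$ is $2L_Q$-Lipschitz, Assumption 2 holds with $\delta=\zeta$ and

$$
\Delta_{h,c,j}=\Delta_h(s_c,j)-\min_i\Delta_h(s_c,i).
$$

Now $\varepsilon_0=\varepsilon/2$, $B=2$ and $\alpha H/2=1/2$. By (8), every iterate with

$$
t\ge8M^2K^{2H}/\varepsilon^2
$$

is $\varepsilon$-optimal. Finally, $(1+\alpha/2)^{H-1}\le\sqrt e$, so

$$
M\le128\,\zeta^{-2}\big(N(256HK/\zeta)^{24H}(2+L)^2\big)^{\sqrt e}.
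$$

The claim follows from $N=O(\varepsilon^{-q})$, $K=O(\varepsilon^{-d})$ and $4\sqrt e<7$. ∎

## D Proof of Theorem 2

Fix $\zeta,\rho\in(0,1)$. Stage $k$ has $N_k=2^{kq}$ features, $K_k=2^{kd}$ arms and $\lambda_k=2^{-k}$.

Choose $k_0$ such that $\lambda_{k_0}\le\zeta^2/128$, and such that each $V_h^*(s)-Q_h^*(s,a)$ oscillates by at most $\zeta$ on each closed state-action cube of stage $k_0$. At that stage, let $\Delta_{h,c,j}$ be the minimum of $V_h^*(s_c)-Q_h^*(s_c,\cdot)$ over the closed action cube $j$, where $s_c$ is the center of state cube $c$. Let all descendants inherit these numbers.

Assumption 2 then holds with $\delta=\zeta$ in every stage $k\ge k_0$, and being bad or best is inherited. By (9), the parameters at the start of stage $k_0$ satisfy a deterministic bound $B$. Constants in $O(\cdot)$ below do not depend on $k$.

*Adding the estimates over stages.* Apply Lemma 3 in each stage $k\ge k_0$, conditionally on its starting point, with failure probability $\rho2^{-k}$. The corresponding logarithm is $L_k=O(k)$. All of the resulting estimates hold together with probability at least $1-\rho$.

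A *lineage* consists of a stage-$k$ block and its ancestors back to stage $k_0$, each taken during its own stage. Define its clock and its number of visits by adding over these stages. Follow each arm back through its ancestors in the same way.

Refinement changes neither the value of a coordinate nor an average over arms. Hence (3)–(6) add along a lineage, with $L$ replaced by $\bar L_k=\sum_{i=k_0}^kL_i$. The terms $\lambda m$ add to at most $R_{h+1}$, where $R_h$ is the number of episodes in stages $k_0,\dots,k$ with $I_h=1$.

*Counting mistakes.* The proof of Lemma 4 uses only (3)–(5) and the initial bound $B$, so it applies to lineages. Let $W_k$ be the value of $W$ for $K=K_k$. A lineage of step $h$ that is unsettled at some time in stages $k_0,\dots,k$ has, at that time, a clock below

$$
Y_h=W_k(B+\bar L_k)+8R_{h+1}/\zeta.
$$

As in Appendix C.1, it has had at most $n_h=7K_kY_h^{1+\beta}/\lambda_k$ visits up to and including that episode. Every visited block belongs to one of the $N_k$ lineages of its step, so

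$$
R_h\le R_{h+1}+N_kn_h,\qquad R_{H+1}=0.
$$

Each of $N_k$, $K_k$, $W_k$, $\bar L_k$ and $1/\lambda_k$ is $2^{O(k)}$. By backward induction, $n_h=2^{O(k)}$ for all $h$.

*The last iterate.* Let $t$ lie in stage $k>k_0$, and let $t_0$ be the first episode of stage $k_0$. The bound $1+\theta^2\le2+2t$ of Lemma 1 survives refinement. So all action densities used up to episode $t$ lie in $[(2+2t)^{-\beta},K_k]$.

An ancestor's state cube contains the current cube, and $\beta H=1/2$. Along a lineage we therefore have

$$
w_{t'}\ge K_k^{-H}(2+2t)^{-1/2}w_t\qquad(t_0\le t'\le t).
$$

By (6) and (17),

$$
J^*-J(\theta^t)\le5\cdot2^H\zeta+\frac{N_kK_k^H\sqrt{2+2t}}{t-t_0+1}\sum_h2(n_h+\bar L_k).
$$

Since $t\ge2^{(k-1)^2}$, the last term tends to zero. Thus $\limsup_t(J^*-J(\theta^t))\le5\cdot2^H\zeta$ with probability at least $1-\rho$. The algorithm depends on neither $\zeta$ nor $\rho$, so we may let both tend to zero. ∎

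## E Proof of Theorem 3

*The problem.* The states are the *live* states $[0,1]$ and an absorbing state with no reward. The initial state is $0$. Arm 1 is "stop" and arm 2 is "go". Put

$$
\omega=\frac1{8H},\qquad \bar r_h=\frac58+(H-h)\omega .
$$

At a live state and a step $h<H$, stopping pays $\bar r_h$ and leads to the absorbing state. Going pays nothing. It leads to state $0$ if $h<H-1$, and to a uniform point of $[0,1]$ if $h=H-1$. At a live state at step $H$, going pays $1$ and stopping pays $0$. Thus $J^*=1$.

The features are the indicators of the absorbing state and of $N-1$ equal subintervals, so $\delta=0$.

Let $\sigma$ be the first $t$ at which the probability of going, averaged over the $N-1$ live blocks of step $H$, exceeds $5/8$. For $t<\sigma$, backward induction shows that the mean return from step $h$, given that the episode is live, is at most $\bar r_h$. In particular, $J(\theta^t)\le3/4$.

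It remains to bound $\sigma$ from below when it is finite. Let $n_h$ count the episodes $t<\sigma$ that are live at step $h$, so that $n_1=\sigma$.

*A change of coordinates.* Take $\Lambda\ge1$ with $|\ell'|\le\Lambda$, and let $\eta\le\omega/(8\Lambda)$. Put

$$
U(\theta)=\int_1^\theta\frac{dz}{\ell(z)},\qquad \hat g=g\circ\vartheta .
$$

Then $U=\vartheta^{-1}$ on the component of $\{\ell>0\}$ containing $1$, and $\hat g$ is increasing. Along one update of $\theta_i$, the value of $\ell$ changes by a factor within $1\pm\eta\Lambda|\xi_i|$. So the iterates stay in this component, and $U_i=U(\theta_i)$ satisfies

$$
|U_i^+-U_i-\eta G\xi_i|\le2\Lambda\eta^2\xi_i^2,\qquad|U_i^+-U_i|\le2\eta|\xi_i|.\tag{18}
$$

*The last step.* Choose $c_0>0$ so that $|U_1|,|U_2|\le c_0$ implies $p_2\le9/16$. At time $\sigma$, at least $(N-1)/16$ live blocks have $p_2>9/16$. By (18), each of them has had at least $c_0/(2\eta)$ visits. Hence

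$$
\eta n_H\ge c_0(N-1)/32.\tag{19}
$$

*An earlier step.* Consider the block of state $0$ at a step $h<H$, before time $\sigma$. Write $v=p_1p_2$. At each visit, $\xi_2=-\xi_1$, $\mathbb E\xi_1^2=v$ and $\mathbb E[G\xi_1]\ge\omega v$.

Let $X$ be the increment of $U_1$ or of $-U_2$. By (18),

$$
\mathbb EX\ge\tfrac34\eta\omega v,\qquad\mathbb EX^2\le4\eta^2v,\qquad|X|\le2\eta.
$$

For $\mu=\omega/(16\eta)$, this gives $\mathbb Ee^{-\mu X}\le e^{-\mu\eta\omega v/2}$. Apply Ville's inequality to both increments, and apply it with (11) to the indicator of going. At all times up to $\sigma$,

$$
U_1\ge\frac{\eta\omega}2\sum v-1,\qquad U_2\le1,\qquad \#\{\text{go}\}\le2\sum p_2+\frac1\eta.\tag{20}
$$

Over all steps, these bounds fail with probability at most $H(2e^{-\mu}+e^{-1/\eta})$. This is at most $1/2$ if $\eta_0$ is small enough.

Under (20), we have $p_1\ge c_1:=\hat g(-1)/(\hat g(-1)+\hat g(1))$. So $\sum v\ge c_1\sum p_2$, and at time $\sigma$,

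$$
U_1\ge c_2\eta n_{h+1}-2,\qquad c_2=\omega c_1/4.
$$

On the other hand, $U_1$ rises only after a stop. By (18), it then rises by at most $2\eta p_2$, which is at most $1$ and at most $2\eta\hat g(1)/\hat g(U_1)$. Each visit therefore raises $\Gamma(U_1-1)$ by at most $2\eta\hat g(1)$. This quantity starts at $\Gamma(-1)<0$, so

$$
\eta n_h\ge\frac{\Gamma(c_2\eta n_{h+1}-3)}{2\hat g(1)}.
$$

For a small enough $c$, the right side is at least $F(\eta n_{h+1})$ whenever $\eta n_{h+1}\ge6/c_2$. The function $F$ increases to infinity. For large $N$, iterating from (19) therefore gives $\eta\sigma\ge F^{\circ(H-1)}(cN)$.

*Growth of $\Gamma$.* In Example 1, $\vartheta(v)=e^v$. In Example 2, $\vartheta(v)=1+v$. These give the first two rows of Table 1. In Example 3, $u(\vartheta(v))=\frac12+\alpha v$. Hence $\vartheta(v)^2\sim2\alpha v$ and $\Gamma(v)\asymp v^{1+\alpha/2}$.

If $\theta\ell(\theta)\to\infty$, then $g$ grows faster than every power. Also $(\vartheta^2)'=2\vartheta\ell(\vartheta)\ge1$ eventually. So $\hat g$ and $\Gamma$ grow faster than every power. ∎

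## F Proof of Theorem 4

Let $k=\lfloor1/(4\varepsilon)\rfloor\ge3$. Choose hidden points $x_1,\dots,x_H$ in the grid $\{0,4\varepsilon,\dots,4\varepsilon(k-1)\}^d$, and set

$$
s_1=0,\qquad s_{h+1}=\min\{1,\max(s_h,\|a_h-x_h\|)\}.
$$

The only reward is $r_H=(2\varepsilon-s_{H+1})_+$. Then

$$
Q_h^*(s,a)=\big(2\varepsilon-\max(s,\|a-x_h\|)\big)_+
$$

is $1$-Lipschitz in each argument, and $J^*=2\varepsilon$.

Draw the hidden points independently and uniformly, and run the initial policy. The point $x_h$ is independent of the history up to and including $a_h$. At most one grid point lies at distance less than $2\varepsilon$ from $a_h$. A nonzero reward thus has probability at most $k^{-dH}$ on average, and hence for some fixed choice of the hidden points.

For that choice, $J(\theta^0)\le2\varepsilon k^{-dH}<\varepsilon$. By a union bound, with probability at least $1/2$, no reward is observed in the first $\lfloor k^{dH}/2\rfloor$ episodes. On this event, $\theta^t=\theta^0$ for all $t\le k^{dH}/2$. ∎
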